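# Stability of the Simplex Criterion for Fuzzy Clusters: A Doubly Logarithmic Bound near the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Weber and Galliat proved that the fuzzy cluster problem in an $s$-dimensional Perron eigenspace has a unique indecomposable solution exactly when the projected states span a simplex. We give a quantitative form of this criterion for $s\ge3$ clusters and $m>s$ states. Let $\alpha$ be the negative membership that must be tolerated so that any two splittings into two fuzzy clusters have a common refinement.

Suppose that the deviation from a simplex is below an absolute constant. This is guaranteed when $\alpha\log s$ is small enough. We show that the deviation is then $O(\alpha\log\min\{s,\log m\})$, and we determine the leading term of its worst case, including the constant. Without any smallness assumption, the cluster solution is unique up to an error $O(\alpha s)$. Here the leading term of the worst case is $2\alpha s$.

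**Keywords.** Perron cluster analysis, fuzzy sets, uniqueness, simplex, common refinement, stability.

## 1 Introduction

In Perron cluster analysis, metastable conformations are described by membership functions from the dominant eigenspace of a transition matrix. By Theorem 4.4 of Weber and Galliat [1], a unique indecomposable clustering exists if and only if the convex hull of the projected states is a simplex. This criterion underlies the method PCCA+, which has been analysed for nearly uncoupled Markov chains in [2, 3].

Computed eigenspaces rarely give an exact simplex. One therefore wants to know how much of the criterion survives when uniqueness holds only approximately.

We start from a weak consequence of uniqueness: any two splittings into two fuzzy clusters have a common refinement. Plávala [4] showed, in the language of compatible measurements, that this property already forces a simplex. Kuramochi [5] extended his result to infinite dimensions. Both theorems concern the exact case. The amount $\alpha$ by which refinement fails is a variant of the usual measures of incompatibility [6, 7]. Sharp stability estimates for the simplex are known under a different hypothesis, namely almost maximal Minkowski asymmetry [8, 9].

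We compare $\alpha$ with two quantities. The first, $\Theta$, is the total negative membership produced by the best inner simplex. The second, $\eta$, is the error up to which a nonnegative cluster solution is unique. For $s\ge3$ clusters and $m>s$ states put

$$N=\min\{s-1,\lfloor\log_2(m-s+3)\rfloor\},\qquad L=\log_2N. \tag{1}$$

Thus $1\le L\le\log_2\log_2m$. All constants below, including those in $O(\cdot)$, are absolute.

- If $\Theta\le c_0$, and in particular if $\alpha\log_2s\le c_1$, then
$$\alpha\le\Theta\le2\alpha L+O(\alpha\log(2L)+\alpha^2L^2).$$
- Without further assumptions,
$$\alpha\le\eta\le2\alpha s+O(\alpha\log^2s+\alpha^2s^2).$$

Examples attain both leading terms, the second one with $m=s^2$ states. For $\alpha=0$ one recovers the criteria of [1] and, for polytopes, of [4].

A cruder bound of order $\alpha\log s$ serves as a first step. The main result shows that, near a simplex, this order can occur only if $m$ is exponential in a power of $s$. For polynomially many states the factor is at most of order $\log\log s$.

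Section 2 defines the three quantities. Section 3 develops the refinement tools and the first estimate. Section 4 proves the main theorem, and Section 5 treats almost unique solutions. Section 6 contains the extremal examples.

## 2 The cluster problem

**Perron eigenspace.** Let $\Omega$ be a set of $m$ states. Let $I_T\subset\mathbb R^\Omega$ be a space of dimension $s$ that contains the constants, with the maximum norm. No other property of the transition matrix $T$ is used. The membership functions form the set

$$\Gamma_T=\{f\in I_T:\ 0\le f\le1\}.$$

A *complete system* is a basis of $I_T$ that lies in $\Gamma_T$ and sums to $1$. Such systems exist by the transformation (LT1) of [1]. We assume $s\ge3$ and $m>s$, since otherwise the projected states always span a simplex.

**Inner simplices.** We identify each $x\in\Omega$ with its evaluation functional in the dual space $V=I_T^*$. The convex hull of $\Omega$ in $V$ is an affine copy of the polytope considered in [1].

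A *vertex set* is a tuple $X=(x_1,\dots,x_s)$ of states that is a basis of $V$. Its dual basis $\chi_1,\dots,\chi_s\in I_T$ sums to $1$, but may take negative values. Write $t^\pm=\max\{\pm t,0\}$, $[s]=\{1,\dots,s\}$ and $\chi_J=\sum_{i\in J}\chi_i$.

**Definition 2.1 (Simplex defect)**
$$\Theta(X)=\max_{x\in\Omega}\sum_i\chi_i(x)^-,\qquad \Theta=\min_X\Theta(X).$$

The hull is a simplex if and only if $\Theta=0$. The indicator $|\theta|$ of [1], computed with the vertices $X$, is at most $\Theta(X)$. We have $-\Theta(X)\le\chi_J\le1+\Theta(X)$ and $\max_x\sum_i|\chi_i(x)|=1+2\Theta(X)$. Consequently, $1+2\Theta(X)$ is the least constant for which

$$\sum_i|c_i|\le(1+2\Theta(X))\Big\|\sum_ic_ix_i\Big\|\qquad\text{for all }c\in\mathbb R^s. \tag{2}$$

**Definition 2.2 (Almost unique solution)** *A complete system $\chi_1,\dots,\chi_s$ is $\varepsilon$-unique if every $f\in\Gamma_T$ lies within $\varepsilon$ of a mixture $\sum_it_i\chi_i$ with $t_i\in[0,1]$. Let $\eta$ be the infimum of all $\varepsilon$ for which such a system exists.*

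Taking $t_i=1/2$ shows that $\eta\le1/2$. The indecomposable membership functions of [1] are those on the extreme rays of the cone of nonnegative functions in $I_T$. Hence a system is $0$-unique exactly when it is a unique indecomposable solution in the sense of [1].

**Definition 2.3 (Ambiguity)** *Let $\alpha$ be the least nonnegative number such that for all $f,g\in\Gamma_T$ there is $h\in I_T$ with*

$$h,\quad f-h,\quad g-h,\quad 1-f-g+h\ \ \ge\ -\alpha. \tag{3}$$

The four functions in (3) refine both splittings $(f,1-f)$ and $(g,1-g)$.

**Lemma 2.4** *We have $\alpha\le\Theta$ and $\alpha\le\eta$.*

**Proof:** For a vertex set $X$ take $h=\sum_if(x_i)g(x_i)\chi_i$. Each function in (3) is then a combination of the $\chi_i$ with coefficients in $[0,1]$. So it is at least $-\Theta(X)$.

For an $\varepsilon$-unique system, let $f'=\sum t_i\chi_i$ and $g'=\sum t_i'\chi_i$ approximate $f$ and $g$. Take $h=\sum t_it_i'\chi_i+\frac12(f-f')+\frac12(g-g')$. Each function in (3) is then within $\varepsilon$ of a nonnegative function. $\square$

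## 3 Refinement of membership functions

**Weights.** Let $V_+$ be the cone generated by $\Omega$, and let $[z]=z(1)$ be the mass of $z\in V$. The unit ball of $V$ is the convex hull of $\pm\Omega$. Hence every $z$ has a *Jordan decomposition*

$$z=z_+-z_-,\qquad z_\pm\in V_+,\qquad \|z\|=[z_+]+[z_-],$$

which need not be unique. Put

$$\nu(z)=\max_{f\in\Gamma_T}(-z(f))=\tfrac12(\|z\|-[z])=[z_-].$$

In a simplex, any representation of $z$ as a difference of positive elements dominates the Jordan decomposition. This remains true up to an error of order $\alpha$.

**Lemma 3.1** *Let $z=P-Q$ with $P,Q\in V_+$. For every Jordan decomposition of $z$,*

$$\nu(P-z_+)\le\alpha([P]+[Q]+\|z\|)\le2\alpha([P]+[Q]).$$

**Proof:** Choose $f\in\Gamma_T$ with $z(f)=\nu(-z)=[z_+]$. Then $z_+(1-f)=z_-(f)=0$. Given $g\in\Gamma_T$, take $h$ from (3), so that

$$-\alpha\le h\le f+\alpha,\qquad -\alpha\le g-h\le1-f+\alpha.$$

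Since $P-z_+=Q-z_-$, we obtain

$$(P-z_+)(g)=(Q-z_-)(h)+(P-z_+)(g-h)\ge-\alpha([Q]+[z_-]+[P]+[z_+]).\qquad\square$$

**Interpolation.** Let $a_1,a_2,b_1,b_2\in I_T$. By linear programming duality, the least $t$ for which some $h\in I_T$ satisfies $a_i-t\le h\le b_j+t$ for all $i,j$ equals

$$\max\Big\{\sum_iP_i(a_i)-\sum_jQ_j(b_j):\ P_i,Q_j\in V_+,\ P_1+P_2=Q_1+Q_2,\ [P_1+P_2]=\tfrac12\Big\}. \tag{4}$$

A *table* is a $2\times2$ array of elements $c_{ij}\in V$ with row sums $P_i$ and column sums $Q_j$. For any table, the objective in (4) equals $-\sum_{i,j}c_{ij}(b_j-a_i)$.

**Lemma 3.2** *Let $A,B\subset I_T$ be nonempty, with $0\le b-a\le D$ for all $a\in A$ and $b\in B$. Put $\delta=(1+4\alpha)^\ell-1$.*

*(i) If $|A|\le2$ and $|B|\le2^\ell$, there is $h\in I_T$ with $a\le h\le b+\delta D$ for all $a,b$.*

*(ii) If $|A|\le2^\ell$ and $|B|\le2$, there is $h\in I_T$ with $a-\delta D\le h\le b$ for all $a,b$.*

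**Proof:** Part (ii) follows from (i) by changing signs. For (i), first let $\ell=1$. Given $P_i,Q_j$ as in (4), put $z=P_1-Q_1=Q_2-P_2$ and use the table

$$c_{11}=P_1-z_+,\qquad c_{12}=z_+,\qquad c_{21}=z_-,\qquad c_{22}=Q_2-z_+.$$

By Lemma 3.1, the objective is at most $D(\nu(c_{11})+\nu(c_{22}))\le2\alpha D$. Adding $2\alpha D$ to the resulting function gives the claim.

For $\ell>1$, group $B$ into pairs and replace each pair by a function obtained in this way. The new functions $b'$ satisfy $0\le b'-a\le(1+4\alpha)D$. By induction, the total error is at most

$$4\alpha D+\big((1+4\alpha)^{\ell-1}-1\big)(1+4\alpha)D=\delta D.\qquad\square$$

**A first estimate.** We construct a vertex set one state at a time and reduce the error after each step. This scheme follows Kitaev's treatment of approximate $C^*$-algebras [13]. The average in Step 1 below is the self-correction device of Blum, Luby and Rubinfeld [12].

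**Lemma 3.3** *Let $\ell=\lceil\log_2s\rceil$. If $\alpha\ell\le1/12000$, then $\Theta\le175\alpha\ell$.*

**Proof:** Say that states $x_1,\dots,x_n$ have *margin* $\gamma$ if for each $\sigma\in\{\pm1\}^n$ there is $h_\sigma\in I_T$ with $\|h_\sigma\|\le1$ and $\sigma_ih_\sigma(x_i)\ge\gamma$ for all $i$. With $\delta$ from Lemma 3.2, put

$$\beta=1+4\alpha<1.01,\qquad \xi=42\delta(1+\delta)\le170\alpha\ell<0.015,\qquad \gamma=\frac{1-\xi}{1+\xi}>0.97.$$

A single state has margin $1$. Given $n<s$ states with margin $\gamma$, we construct $n+1$ states with margin $\gamma$.

- **Step 1: Averaging.** Let $F,G\in I_T$ have norm at most $1$. Apply (3) to $(1+F)/2$ and $(1+G)/2$, and put $F*G=4h-1-F-G$. Then $1+aF+bG+ab(F*G)\ge-4\alpha$ for all $a,b\in\{\pm1\}$. Hence
$$\|F*G\|\le\beta,\qquad ab(F*G)\ge aF+bG-\beta.$$
For uniform $\tau\in\{\pm1\}^n$ define $f_i=\mathbb E\,\tau_ih_\tau$ and $k_\sigma=\mathbb E\,(h_\tau*h_{\sigma\tau})$. Taking $a=\tau_i$ and $b=\sigma_i\tau_i$ gives $\sigma_ik_\sigma\ge2f_i-\beta$ on all of $\Omega$. Moreover, $\|k_\sigma\|\le\beta$, $\|f_i\|\le1$ and $f_i(x_i)\ge\gamma$.

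- **Step 2: Extending.** Since $n<s$, some $u\in I_T$ vanishes at all $x_i$ and has $\max u=\|u\|=1$. Put $v=(1+u)/2$ and
$$\varphi_i=2f_i-\beta-\tfrac43v\quad(i\le n),\qquad \varphi_{n+1}=\tfrac43v-\beta.$$
Each $\varphi_i$ has maximum at least $1/4$. Therefore $b_i=1+4(\varphi_i-\max\varphi_i)$ satisfies $b_i\le4\varphi_i$ and $-21\le b_i\le1$. Choose $x_i'$ with $b_i(x_i')=1$. For signs $(\sigma,\sigma_{n+1})$, the function $g=4(k_\sigma+\frac43\sigma_{n+1}v)$ satisfies $\|g\|\le10$ and $\sigma_ig\ge b_i$ for all $i\le n+1$.

- **Step 3: Clipping.** Constant sign patterns are realized by $\pm1$. For any other pattern, apply Lemma 3.2(ii) to $\{b_i:\sigma_i=1\}$ and $\{1,g\}$ with $D=42$. Call the result $g_1$. Next apply Lemma 3.2(i) to $\{g_1,-1\}$ and $\{1\}\cup\{-b_i:\sigma_i=-1\}$ with $D=42(1+\delta)$. The result $g_2$ satisfies $\|g_2\|\le1+\xi$ and $\sigma_ig_2\ge b_i-\xi$ for all $i$. So the states $x_i'$ have margin $\gamma$.

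For $n=s$ we get $\|\sum c_ix_i\|\ge\gamma\sum|c_i|$. By (2), $\Theta(X)\le\xi/(1-\xi)\le175\alpha\ell$. $\square$

Lemmas 2.4 and 3.3 show that the conditions $\alpha=0$, $\Theta=0$ and $\eta=0$ are equivalent. This is the exact criterion.

## 4 Stability of the simplex criterion

**Theorem 4.1** *There are absolute constants $c_0,c_1,C>0$ with the following property. Let $s\ge3$ and $m>s$, and define $L$ by (1). If $\Theta\le c_0$, then*

$$\alpha\le\Theta\le C\alpha L\qquad\text{and}\qquad \Theta\le2\alpha L+C\big(\alpha\log_2(2L)+\alpha^2L^2\big).$$

*The assumption $\Theta\le c_0$ holds whenever $\alpha\log_2s\le c_1$.*

Together with Example 6.1, this determines the worst case. We may assume $c_1\le1/6$.

**Corollary 4.2** *Let $s\ge3$, $m>s$ and $0<a\log_2s\le c_1$. Among all spaces of dimension $s$ on $m$ states with $\alpha\le a$, the supremum of $\Theta$ lies between two absolute positive multiples of $aL$. It equals*

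$$2aL+O\big(a\log(2L)+a^2L^2\big).$$

The idea is as follows. Halving the set of vertices that carry a weight costs about $2\alpha$. A direct argument would halve $\log_2s$ times. Instead, we split into only a few random groups of vertices. A state that lies almost entirely in one such group must be concentrated on roughly $\log m$ vertices. About $\log_2\log m$ further halvings then suffice.

**Vertex exchange.** Let $X$ be a vertex set with $\Theta_0:=\Theta(X)\le1/12$. For each $i$, choose a state $y_i$ that maximizes $\chi_i$. This is a simultaneous version of the exchange step in the maximum volume algorithm [14].

The function $q_i=\chi_i(y_i)-\chi_i$ satisfies $0\le q_i\le2$, $q_i\ge1-\chi_i$ and $q_i(y_i)=0$. For $x\in\Omega$,

$$\|x-x_i\|\le|1-\chi_i(x)|+\sum_{j\ne i}|\chi_j(x)|\le2q_i(x)+2\Theta_0.$$

In particular $\|y_i-x_i\|\le2\Theta_0$, and so

$$\|x-y_i\|\le2q_i(x)+4\Theta_0. \tag{5}$$

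By (2), $\|\sum c_iy_i\|\ge(1-4\Theta_0)\sum|c_i|$. Hence $Y=(y_1,\dots,y_s)$ is a vertex set with $\Theta(Y)\le3\Theta_0$.

Let $\psi_1,\dots,\psi_s$ be its dual basis and put $\operatorname{neg}(z)=\sum_iz(\psi_i)^-$. This function is sublinear, its maximum on $\Omega$ is $\Theta(Y)$, and

$$\operatorname{neg}(w)\le3\Theta_0[w]\quad(w\in V_+),\qquad \operatorname{neg}(z)\le(1+6\Theta_0)\|z\|\quad(z\in V). \tag{6}$$

For $J\subset[s]$, let $d_J(w)$ be the distance from $w$ to the cone generated by $\{y_i:i\in J\}$. For $w\in V_+$ we have $d_J(w)\le[w]$ and $d_{[s]}(w)\le\operatorname{neg}(w)$.

**Lemma 4.3** *For $w\in V_+$ and $i\in[s]$,*

$$\operatorname{neg}(w)\le48\alpha[w]+11\Theta_0\,d_{\{i\}}(w).$$

**Proof:** Let $d=d_{\{i\}}(w)=\|z\|$, where $z=ty_i-w$ and $0\le t\le2[w]$. By Lemma 3.1,

$$z_+(q_i)=-(ty_i-z_+)(q_i)\le2\nu(ty_i-z_+)\le12\alpha[w].$$

Write $z_+$ as a positive combination of states. Then (5) gives

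$$\|z_+-[z_+]y_i\|\le24\alpha[w]+4\Theta_0d.$$

Also $[z_+]=\max_{f\in\Gamma_T}z(f)\le t$. Now apply (6) to

$$w=(t-[z_+])y_i+z_--(z_+-[z_+]y_i).$$

The three terms contribute at most $0$, $3\Theta_0d$ and $48\alpha[w]+8\Theta_0d$. $\square$

**Splitting.** The next lemma distributes a weight over prescribed groups of vertices.

**Lemma 4.4** *Let $J$ be partitioned into at most $2^j$ sets $G$, where $\alpha j\le1$. Let $w\in V_+$ and $d=d_J(w)$. Then there are $u,w_G\in V_+$ with $w+u=\sum_Gw_G$ and*

$$[u]\le2\alpha j([w]+d)+O(\alpha^2j^2)[w],\qquad \sum_Gd_G(w_G)\le d+O(\alpha j)[w].$$

**Proof:** First let $J$ be the disjoint union of $J_1$ and $J_2$. Write

$$w=p_1+p_2+q-r,$$

where $p_1,p_2$ lie in the cones belonging to $J_1,J_2$, and $q,r\in V_+$ satisfy $[q]+[r]=d$. The element $z=w-(p_2+q)=p_1-r$ has two representations as a difference of positive elements. Apply Lemma 3.1 to both, with the same Jordan decomposition. Since $[p_1]+[p_2]+[q]=[w]+[r]$ and $[r]\le d\le[w]$, we get

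$$\nu(w-z_+)\le\alpha([w]+[p_2]+[q]+[p_1]+[r])\le2\alpha([w]+d),$$

$$\nu(r-z_-)=\nu(p_1-z_+)\le2\alpha([p_1]+[r])\le6\alpha[w].$$

Put $u=(w-z_+)_-$, $w_1=z_+$ and $w_2=w-z_++u$. These elements lie in $V_+$, and

$$\|w_1-p_1\|=\|r-z_-\|\le[r]-[z_-]+12\alpha[w],$$

$$\|w_2-p_2\|=\|q-z_-+u\|\le[q]+[z_-]+4\alpha[w].$$

So one split adds mass at most $2\alpha([w]+d)$ and increases the total distance by at most $16\alpha[w]$.

Now split along a binary tree of depth at most $j$. In each round the total mass grows by a factor of at most $1+4\alpha$. It therefore stays below $(1+O(\alpha j))[w]$, and the total distance stays below $d+O(\alpha j)[w]$. Summing the added masses proves the lemma. $\square$

Suppose that $|J|\le2^\ell$ and $\Theta_0+\alpha\ell\le\omega\le1$. Split $J$ into singletons. Applying Lemma 4.3 to the pieces and (6) to $-u$ gives

$$\operatorname{neg}(w)\le\big(2\alpha\ell+O(\alpha+\omega^2)\big)[w]+O(\omega)\,d_J(w)\qquad(w\in V_+). \tag{7}$$

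For $J=\emptyset$ this follows directly from (6).

**Random groups.** The number of states enters only in the following lemma.

**Lemma 4.5** *Let $j\ge1$ be an integer, and put $M=2^j$, $k=m-s$ and*

$$\ell=\big\lceil\log_2\min\{s,\,2M\log_2(2kM)\}\big\rceil,\qquad \omega=\Theta_0+\alpha(\ell+j).$$

*If $\omega\le1$, then*

$$\Theta(Y)\le2\alpha\ell+O\big(\alpha j+\omega^2+\omega/M\big). \tag{8}$$

**Proof:** If the minimum equals $s$, apply (7) with $J=[s]$ to each state.

Otherwise put $\tau=1/(M\log_2(2kM))$. For $v\in\Omega$ let

$$S(v)=\{i:|\psi_i(v)|>\tau\}.$$

Since $\sum_i|\psi_i(v)|\le2$, we have $|S(v)|\le2/\tau\le2^\ell$.

Assign each index independently and uniformly to one of $M$ groups. For a state $v$ and a group $G$ put

$$Z_{v,G}=\sum_{i\in G\setminus S(v)}|\psi_i(v)|.$$

The inequality $2^t\le1+t$ on $[0,1]$ gives $\mathbb E\,2^{Z_{v,G}/\tau}\le e^{2/(M\tau)}$. Hence

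$$\mathbb P(Z_{v,G}\ge4/M)\le(e^2/16)^{1/(M\tau)}\le\frac1{2kM}.$$

For the $s$ states in $Y$ we have $Z_{v,G}=0$. A union bound over the other $k$ states and the $M$ groups yields a partition with $Z_{v,G}\le4/M$ for all $v$ and $G$. Fix this partition. Comparing $v$ with $\sum_{i\in S(v)}\psi_i(v)^+y_i$ gives, for every $G$,

$$d_{S(v)}(v)\le\sum_{i\notin S(v)}\psi_i(v)^++3\Theta_0\le\frac4M+\big(1-\psi_G(v)\big)+6\Theta_0. \tag{9}$$

Now let $x\in\Omega$. Since $d_{[s]}(x)\le3\Theta_0$, Lemma 4.4 gives

$$x+u=\sum_Gw_G,\qquad [u]=O(\alpha j),\qquad \sum_Gd_G(w_G)=O(\omega).$$

Expand each piece into states: $w_G=\sum_v\lambda_{G,v}v$ with $\lambda_{G,v}\ge0$. The coefficients sum to $1+[u]$.

The function $1-\psi_G$ has norm at most $2$ and vanishes at $y_i$ for $i\in G$. Therefore $w_G(1-\psi_G)\le2d_G(w_G)$. By (9),

$$\sum_{G,v}\lambda_{G,v}\,d_{S(v)}(v)=O(\omega+1/M).$$

Finally, apply (7) to each state $v$ with its own set $S(v)$:

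$$\operatorname{neg}(x)\le\sum_{G,v}\lambda_{G,v}\operatorname{neg}(v)+2[u]\le2\alpha\ell+O(\alpha j+\omega^2+\omega/M).\qquad\square$$

**Proof of 4.1:** The lower bound is Lemma 2.4. The last assertion follows from Lemma 3.3 once $c_0$ is fixed.

In Lemma 4.5 we have $\ell\le L+O(j)$. Indeed, either $s=N+1$, or $\log_2(2kM)\le N+j+2$.

Take $j=j_0+\lceil\log_2L\rceil$, so that $M\ge2^{j_0}L$. Since $\omega^2\le2\Theta_0^2+2\alpha^2(\ell+j)^2$, the terms of (8) that involve $\Theta_0$ are $O(\Theta_0^2+2^{-j_0}\Theta_0)$. Choose the absolute constants $j_0\ge1$ and $c_0\le1/12$ so that these terms are at most $\Theta_0/2$ whenever $\Theta_0\le c_0$. With $j_0$ fixed we have $\ell+j=O(L)$. Hence there are absolute constants $c_2,C_2>0$ such that $\omega\le1$ and

$$\Theta(Y)\le C_2\alpha L+\tfrac12\Theta(X)\qquad\text{whenever }\Theta(X)\le c_0\text{ and }\alpha L\le c_2. \tag{10}$$

If $\alpha L>c_2$, both upper bounds of the theorem follow from $\Theta\le c_0$ by enlarging $C$.

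Otherwise, choose $X$ with $\Theta(X)=\Theta$. As $\Theta\le\Theta(Y)$, inequality (10) gives $\Theta\le2C_2\alpha L$. Thus $\omega=O(\alpha L)$ and $\omega/M=O(\alpha)$. Inserting this into (8) yields

$$\Theta\le2\alpha L+O(\alpha\log(2L)+\alpha^2L^2).\qquad\square$$

**Remark.** The proof contains an algorithm that does not need the value of $\alpha$. Decrease $c_2$ so that $C_2c_2\le c_0/2$, and suppose that $\alpha L\le c_2$ and $\Theta(X)\le c_0$. By (10), repeating the vertex exchange $t$ times gives a vertex set with defect at most $2C_2\alpha L+2^{-t}\Theta(X)$. Each exchange costs $O(ms^2)$ arithmetic operations. The random groups occur only in the analysis.

## 5 Almost unique cluster solutions

The functions belonging to an inner simplex may be negative. Shifting and rescaling them gives a complete system, but only the bound $\eta\le s\Theta$. A second use of (3) removes the logarithmic factor from the leading term.

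**Theorem 5.1** *For every $I_T$ we have $\alpha\le\eta=O(\alpha s)$ and*

$$\eta\le2\alpha s+O(\alpha\log^2s+\alpha^2s^2).$$

**Proof:** The lower bound is Lemma 2.4. Since $\eta\le1/2$, it suffices to prove the displayed bound, and we may assume $\alpha\ell\le1/12000$ for $\ell=\lceil\log_2s\rceil$.

Choose $X$ with $\Theta(X)=\Theta$. By Lemma 3.3, $\Theta\le175\alpha\ell$. For $J\subset[s]$, the function $F_J=(\chi_J+\Theta)/(1+2\Theta)$ belongs to $\Gamma_T$. Its value at $x_i$ is at least $1-\Theta$ if $i\in J$, and at most $\Theta$ otherwise.

We construct functions $u_J\in\Gamma_T$ along a binary tree of depth $\ell$, starting with $u_{[s]}=1$. If $J$ has children $J_1$ and $J_2$, take $h$ from (3) for the pair $u_J,F_{J_1}$, and set

$$u_{J_1}=\frac{h+\alpha}{1+2\alpha},\qquad u_{J_2}=\frac{u_J-h+\alpha}{1+2\alpha}.$$

Both functions are nonnegative, and their sum is at most $\min\{1,u_J+2\alpha\}$. By (3),

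$$h+\alpha\ge u_J+F_{J_1}-1,\qquad u_J-h+\alpha\ge u_J-F_{J_1}.$$

Passing to the child that contains $i$ therefore lowers the value at $x_i$ by at most $\Theta+2\alpha$. The leaves satisfy

$$\sum_iu_{\{i\}}\le1+2\alpha s,\qquad u_{\{i\}}(x_i)\ge1-\ell(\Theta+2\alpha).$$

Put $\chi_i'=u_{\{i\}}/(1+2\alpha s)$ for $i\ge2$, and $\chi_1'=1-\sum_{i\ge2}\chi_i'$. These functions are nonnegative and sum to $1$. Moreover,

$$\chi_i'(x_i)\ge1-\xi,\qquad\text{where }\xi=2\alpha s+\ell(\Theta+2\alpha).$$

If $\xi<1/2$, the matrix $(\chi_j'(x_i))$ is strictly diagonally dominant, so the $\chi_i'$ form a complete system. For $f\in\Gamma_T$, the mixture $\sum_jf(x_j)\chi_j'$ differs from $f$ by at most $\xi$ on $X$. It therefore differs from $f$ by at most $(1+2\Theta)\xi$ on $\Omega$.

Thus $\eta\le(1+2\Theta)\xi$. This inequality also holds if $\xi\ge1/2$, and it implies the claim. $\square$

## 6 Extremal examples

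In both examples $\Omega$ is a spanning subset of $\mathbb R^s$ whose points have coordinate sum $1$. The space $I_T$ consists of the linear functions, so $V=\mathbb R^s$.

Every such space is a dominant eigenspace. Let $\Pi$ and $\Pi_0$ be the orthogonal projections of $\mathbb R^\Omega$ onto $I_T$ and onto the constants. For $0<\tau<1$, the matrix

$$T=(1-\tau)\,\mathrm{Id}+\tau\Big(\Pi_0+\frac{\Pi-\Pi_0}{2m}\Big)$$

is positive, symmetric and stochastic, and its $s$ leading eigenvectors span $I_T$. No particular size of the spectral gap is claimed.

**Example 6.1 (One curved facet)** *Let $s\ge3$, $m>s$ and $0<aL\le1/6$. There is a space of dimension $s$ on $m$ states with $\alpha\le a$ and*

$$\frac{2a\max\{L-2,\,L/2\}}{1+2aL}\le\Theta\le2aL.$$

**Proof:** We bend one facet by a piecewise linear analogue of entropy. Logarithmic examples of this kind are familiar from the stability theory of convex functions [10, 11].

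Put $\varepsilon=2a/(1+2aL)$ and $\kappa=\varepsilon L\le1/4$. Write points as $(p,t)\in\mathbb R^{s-1}\times\mathbb R$. For $p\ge0$, let $|p|$ be the coordinate sum and put

$$H(p)=\min_\pi\sum_{i=1}^Np_i\log_2\pi(i),$$

where $\pi$ runs through the permutations of $\{1,\dots,N\}$. The function $H$ is concave and positively homogeneous, and $0\le H(p)\le L|p|$. Two rankings can be interleaved so that no rank more than doubles. Hence

$$H(p+q)\le H(p)+H(q)+|p|+|q|. \tag{11}$$

Let $\Omega$ consist of the $s$ unit vectors and the points

$$x_A=\frac{(\mathbf 1_A,\,-\varepsilon\log_2(|A|!))}{|A|-\varepsilon\log_2(|A|!)},\qquad A\subset\{1,\dots,N\},\ |A|\ge2.$$

These are $s+2^N-N-1\le m$ points, and we repeat some of them to obtain $m$ states. Decomposing $(p_1,\dots,p_N)$ into its level sets shows that

$$V_+=\{(p,t):\ p\ge0,\ t\ge-\varepsilon H(p)\}.$$

In particular, $(p,t)\in V_+$ has mass at least $(1-\kappa)|p|$.

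*The ambiguity.* Use (4) with $a_1=0$, $a_2=f+g-1$, $b_1=f$ and $b_2=g$. All differences $b_j-a_i$ lie in $\Gamma_T$. So it suffices to find, for all admissible $P_i=(p^i,t_i)$ and $Q_j=(q^j,t_j')$, a table with $\sum\nu(c_{ij})\le a$.

Choose vectors $p^{ij}\ge0$ with row sums $p^i$ and column sums $q^j$. Put $\gamma_{ij}=\varepsilon(H(p^{ij})+|p^{ij}|)$. By (11), the numbers $t_i+\gamma_{i1}+\gamma_{i2}$ and $t_j'+\gamma_{1j}+\gamma_{2j}$ are nonnegative. The two families have the same total, so they are the row and column sums of a nonnegative matrix $(r_{ij})$.

Then $c_{ij}=(p^{ij},r_{ij}-\gamma_{ij})$ is a table, and $c_{ij}+(0,\varepsilon|p^{ij}|)\in V_+$. Therefore

$$\sum\nu(c_{ij})\le\varepsilon|p^1+p^2|\le\frac{\varepsilon}{2(1-\kappa)}=a.$$

*The simplex defect.* All coordinates of the points $x_A$ lie in $[-1/3,2/3]$. Suppose that a vertex set $X$ omits a unit vector. Expanding this vector in $X$ and evaluating the corresponding coordinate gives

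$$1\le\tfrac23(1+\Theta(X))+\tfrac13\Theta(X),$$

so $\Theta(X)\ge1/3$. The unit vectors themselves have defect at most $\kappa/(1-\kappa)=2aL\le1/3$, and are therefore optimal. The state $x_{\{1,\dots,N\}}$ shows that their defect is at least $\varepsilon\log_2(N!)/N\ge\varepsilon\max\{L-2,L/2\}$. $\square$

**Example 6.2 (All facets displaced)** *Let $s\ge3$ and $a>0$. There is a space of dimension $s$ on $s^2$ states with $\alpha\le a$ and*

$$\eta\ge\frac{2a(s-1)}{1+12as}-2a=2as-O(a+a^2s^2).$$

**Proof:** Put $\varepsilon=2a$ and $\Omega=\{(1+\varepsilon)e_i-\varepsilon e_j:\ i,j\in[s]\}$. We identify linear functions with their coefficient vectors.

*The ambiguity.* The set $\Gamma_T$ is the convex hull of $0$, $1$ and the functions

$$f_b=\frac{\varepsilon+b}{1+2\varepsilon},\qquad b\in[0,1]^s.$$

By convexity it suffices to check (3) for pairs of these generators. Pairs containing $0$ or $1$ have an exact refinement. For $f_b$ and $f_{b'}$ take $h=(\varepsilon/2+bb')/(1+2\varepsilon)$, with the coordinatewise product. Each function in (3) has the form $(\varepsilon/2+c)/(1+2\varepsilon)$ with $c\in[0,1]^s$. Such a function is at least $-\varepsilon/2=-a$ on $\Omega$.

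*The uniqueness error.* Let $\chi_1,\dots,\chi_s$ be an $\eta'$-unique system. Put

$$\zeta=\eta'+\varepsilon,\qquad A_{ij}=\chi_i(e_j),\qquad \mu_i=\max_jA_{ij}.$$

The columns of $A$ are probability vectors. Nonnegativity of $\chi_i$ on $\Omega$ gives $A_{ij}\ge\varepsilon\mu_i/(1+\varepsilon)$. For each $b\in\{0,1\}^s$, approximating $f_b$ yields $t\in[0,1]^s$ with

$$\Big|\sum_it_iA_{ij}-b_j\Big|\le\zeta\qquad\text{for all }j. \tag{12}$$

It follows that $\|A\sigma\|_1\ge(1-2\zeta)s$ for every $\sigma\in\{\pm1\}^s$. Averaging over $\sigma$ gives

$$(1-2\zeta)s\le\sum_i\Big(\sum_jA_{ij}^2\Big)^{1/2}\le\frac12\Big(s+\sum_i\mu_i\Big).$$

Thus $\sum_i\mu_i\ge(1-4\zeta)s$.

Now use (12) with $b=e_1$. Then $\sum_it_i\mu_i\le\sum_{i,j}t_iA_{ij}\le1+s\zeta$, and hence

$$\zeta\ge\sum_i(1-t_i)A_{i1}\ge\frac{\varepsilon}{1+\varepsilon}\big((1-5\zeta)s-1\big).$$

This gives $\zeta\ge\varepsilon(s-1)/(1+6\varepsilon s)$, which is the claim. $\square$

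## 7 Conclusion

The conditions that are equivalent in the exact uniqueness criterion deteriorate at different rates under perturbation.

- If $\Theta\le c_0$, and in particular if $\alpha\log_2s\le c_1$, the simplex defect is $O(\alpha\log\log m)$. Within this range its worst case is asymptotic to $2\alpha L$ as $L\to\infty$ and $\alpha L\to0$.
- A nonnegative cluster solution that is unique up to $O(\alpha s)$ always exists. The worst case over all $m$ is asymptotic to $2\alpha s$ as $s\to\infty$ and $\alpha s\to0$.
- We do not know whether a small value of $\alpha L$ alone implies $\Theta\le c_0$. By Theorem 4.1, no value of $\Theta$ strictly between $C\alpha L$ and $c_0$ can occur.
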